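# SHARP DEGREE AND SMOOTHNESS THRESHOLDS FOR THE STABILITY OF ABSTRACT INEQUALITY SYSTEMS WITH NONCLOSED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved error bounds and Lipschitz-like stability for smooth systems $F(x)\in K$, with $K$ a possibly nonclosed convex cone, under a hypothesis on the strong recession cone of $K$. We show that, even under Robinson's condition, this hypothesis cannot be replaced by the stability of all affine, all polynomial, or all analytic systems satisfying that condition. For $1<p<\infty$ we give an explicit $F_\sigma$ cone with an exact threshold for systems on $\ell_p$. If $p$ is an integer, Robinson's condition implies stability for polynomial data of degree less than $p$, but not of degree $p$. Otherwise it implies stability for $C^s$ data if and only if $s>p$. Using the axiom of choice, we also construct a cone in Hilbert space for which it implies stability in a Denjoy–Carleman class if and only if the class is quasi-analytic. In each negative case, arbitrarily small perturbations make a regular linear system infeasible.

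**Key words.** abstract inequality, nonclosed cone, error bound, Lipschitz-like continuity, quasi-analytic class

**AMS subject classifications.** 90C48, 90C31, 49K40, 46G25, 26E10

## 1. Introduction.

Let $X$ and $Y$ be real Banach spaces, let $K\subseteq Y$ be a convex cone with closure $C$, and let $F$ be a smooth map from a ball of $X$ into $Y$. We study the system

$$F(x)\in K \tag{1.1}$$

and its perturbations $F(x)+E(x)\in K$. A point $x_0$ is *regular* if it satisfies Robinson's condition

$$F'(x_0)X-C=Y. \tag{1.2}$$

Condition (1.2) does not distinguish $K$ from $C$, so a nonclosed cone requires a further hypothesis. The following results form the background.

- *Closed cones.* By Robinson's theorem [13], a regular solution is stable under all $C^1$-small perturbations. For metrically regular mappings with closed graph, the radii of regularity under linear and under Lipschitz perturbations are both positive [3]. Ioffe showed that they can differ; see [5], where the Lipschitz radius is determined in Asplund spaces.

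- *Error bounds.* Dedieu [2] treated analytic systems containing strict inequalities. Li and Ng [8, 9] passed to abstract cones and to $C^2$ maps satisfying a weak form of the $\gamma$-condition, which Wang and Han [15] introduced to remove analyticity from Smale's theory. Error bounds under a center-Lipschitz condition on $F'$ were later obtained in [14].

- *Nonaffine perturbations with nonclosed cones.* The closest work is [9]. For reflexive $X$ and under (1.2), its error bound (Theorem 3.3) and its Lipschitz estimate (Corollary 4.14) require of the cone only that
$$\operatorname{srec}K:=\{y: y+C\subseteq K\}\ne\emptyset. \tag{1.3}$$

We ask how far (1.3) can be weakened. The best one could hope for is a linearization principle: if these conclusions hold for all regular *affine* systems over $K$, then they hold for the smooth ones. Failing that, one might test $K$ on polynomials of some fixed degree, or on analytic maps.

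We show that none of these tests suffices. Call $K$ *faithful* to $F$ if every regular solution of $F(x)\in C$ is a limit of solutions of (1.1). This property yields both conclusions of [9] mentioned above, with the same constants (Proposition 2.3). Say that $E$ *defeats* $K$ if, for some regular linear map $A$, the system $Ax+\varepsilon E(x)\in K$ is solvable for $\varepsilon=0$ and has no solution in $X$ for any $\varepsilon>0$. Our results are as follows.

- *Degree* (Theorem 3.3). For each integer $p\ge2$, an explicit cone $K_p$ is faithful to every polynomial system of degree less than $p$ on $\ell_p$, and is defeated by a polynomial of degree $p$. The case $p=2$ separates affine from quadratic data in Hilbert space.

- *Smoothness* (Theorem 3.3). For each noninteger $p>1$, the cone $K_p$ is faithful to every $C^s$ system on $\ell_p$ with $s>p$, and is defeated by a $C^p$ map.

- *Arbitrary domains and analyticity* (Theorem 4.5). In Hilbert space, every degree threshold occurs with faithfulness holding for systems on all Banach spaces. There is also one cone that is faithful to all quasi-analytic systems on all Banach spaces and is defeated within every non-quasi-analytic Denjoy–Carleman class. For this cone the error bound of [9] at regular points holds for analytic maps and fails for $C^\infty$ maps satisfying the same $\gamma$-condition. These constructions use the axiom of choice.

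All our cones are dense in the usual positive cone of $\ell_p$ or $\ell_2$. The cones $K_p$ are $F_\sigma$ sets, whereas no $G_\delta$ cone can be defeated (Proposition 2.4). To our knowledge, it had not been observed that the stability of regular conic systems can depend on the degree or the order of smoothness in this way.

Section 3 adds many small weakly null steps in $\ell_p$, an idea from the work of Kurzweil [7] and Bonic and Frampton [1] on smooth functions. Here the steps must also respect infinitely many constraints. Section 4 combines unique continuation from the feasible set with Mycielski's perfect-set method [10] and a recursion of Bernstein type.

## 2. Preliminaries.

A *cone* is a nonempty convex set invariant under positive scalars. We write $\mathbb B(x,r)$ and $\overline{\mathbb B}(x,r)$ for open and closed balls. A *system* on $X$ is a $C^1$ map $F:\Omega\to Y$, where $\Omega$ is an open ball of $X$ or $X$ itself. Put

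$$S(F):=F^{-1}(K),\qquad S_{\rm cl}(F):=F^{-1}(C),\qquad T_xu:=F'(x)u-C.$$

Polynomials are assumed continuous. For noninteger $s>1$, the class $C^s$ consists of the maps whose Fréchet derivative of order $\lfloor s\rfloor$ is locally Hölder with exponent $s-\lfloor s\rfloor$.

A bounded linear operator $A:X\to Y$ is *$\kappa$-regular* if for every $y\in Y$ there is $u$ with $Au\in y+C$ and $\|u\|\le\kappa\|y\|$. By [12], $x$ is regular if and only if $F'(x)$ is $\kappa$-regular for some $\kappa$. The infimum of such $\kappa$ is $\|T_x^{-1}\|$. We need the following form of Robinson's theorem [13].

**Lemma 2.1.** *Let $A$ be $\kappa_0$-regular, let $0<r\le\infty$, and let $G$ be a system with $\|G'-A\|\le\theta<1/\kappa_0$ on $\mathbb B(x_0,r)$. Put $\kappa:=\kappa_0/(1-\kappa_0\theta)$. If $G(x)+y\in C$ and $\|x-x_0\|+\kappa\|y\|<r$, then there is $x^*$ with*

$$G(x^*)\in C,\qquad \|x^*-x\|\le\kappa\|y\|.$$

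*Moreover, $G'(x)$ is $\kappa$-regular for every $x\in\mathbb B(x_0,r)$.*

*Proof.* Start with $x_1=x$ and $y_1=y$. Choose $u_k$ with $Au_k\in y_k+C$ and $\|u_k\|\le\kappa_0\|y_k\|$, and set

$$x_{k+1}=x_k+u_k,\qquad y_{k+1}=G(x_k)+Au_k-G(x_{k+1}).$$

By induction, $\|x_k-x\|\le\kappa\|y\|$, $G(x_k)+y_k\in C$, and $\|y_{k+1}\|\le\kappa_0\theta\|y_k\|$. Take $x^*=\lim x_k$. For the last assertion, apply the first to $u\mapsto G'(x)u-y$ at $u=0$. ∎

The lemma applies on a small ball about any regular point of $F$. It applies on the same ball, with the same $\kappa$, to $F-y$ for every constant $y$.

**Definition 2.2.**

(a) *$K$ is faithful to a system $F$ if every regular point of $S_{\rm cl}(F)$ lies in the closure of $S(F)$. It is faithful to a class of systems if it is faithful to each member.*

(b) *A map $E\in C^1(X,Y)$ defeats $K$ if $0\in K$ and there is a $1$-regular operator $A:X\to Y$ with $S(A+\varepsilon E)=\emptyset$ for all $\varepsilon>0$.*

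Following [9], $F$ satisfies the *weak $\gamma$-condition* on $\mathbb B(x_0,\Lambda)$, where $\gamma\Lambda\le1$, if it is $C^2$ there and

$$\sup_{\|u\|,\|v\|\le1}{\rm d}\big(0,T_{x_0}^{-1}F''(x)(u,v)\big)\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for }x\in\mathbb B(x_0,\Lambda).$$

Perturbations are measured in [9] by

$$\|E\|_R:=\max\Big\{\|E(x_0)\|,\ \|E'(x_0)\|,\ \sup_{\mathbb B(x_0,R)}\|E''\|\Big\}.$$

The next proposition shows that faithfulness can take the place of (1.3).

**Proposition 2.3.** *Let $x_0$ be a regular point of $F$.*

(i) *Let $X$ be reflexive and let $F$ satisfy the weak $\gamma$-condition on $\mathbb B(x_0,\Lambda)$. Put $\xi:={\rm d}(0,T_{x_0}^{-1}(-F(x_0)))$, and assume that*

$$\gamma\xi<3-2\sqrt2,\qquad r^*:=\frac{2\xi}{1+\gamma\xi+\sqrt{(1+\gamma\xi)^2-8\gamma\xi}}<\Lambda.$$

*If $K$ is faithful to $F$, then ${\rm d}(x_0,S(F))\le r^*$.*

(ii) *Let $x_0\in S(F)$, $\mathbb B(x_0,R)\subseteq\Omega$, and $\kappa>\|T_{x_0}^{-1}\|$. There is $\delta>0$ such that*

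$${\rm d}(x,S(F+E))\le\kappa\,{\rm d}(F(x)+E(x),K)\quad\text{for }x\in\mathbb B(x_0,\delta), \tag{2.1}$$

*whenever $K$ is faithful to $F+E$ and $\|E(x_0)\|+\sup_{\mathbb B(x_0,R)}\|E'\|<\delta$. Consequently, on any linear space of $C^2$ perturbations $E$ such that $K$ is faithful to each $F+E$, the map $E\mapsto S(F+E)$ is lower semicontinuous at and Lipschitz-like around $(0,x_0)$ for $\|\cdot\|_R$, with exact bound at most $\|T_{x_0}^{-1}\|$.*

*Proof.* (i) By [9, Theorem 3.1], there is $x^*\in S_{\rm cl}(F)$ with $\|x^*-x_0\|\le r^*$. Since $\gamma r^*<1-1/\sqrt2$, [9, Lemma 2.6(ii)] gives

$$\|T_{x_0}^{-1}(F'(x^*)-F'(x_0))\|\le(1-\gamma r^*)^{-2}-1<1.$$

By [9, Lemma 2.4], $T_{x^*}$ then has the same range as $T_{x_0}$. Thus $x^*$ is regular, and so lies in the closure of $S(F)$.

(ii) Choose $\kappa_0\in(\|T_{x_0}^{-1}\|,\kappa)$ and $\theta>0$ with $\kappa=\kappa_0/(1-\kappa_0\theta)$. Choose $r\le R$ with $\|F'-F'(x_0)\|\le\theta/2$ on $\mathbb B(x_0,r)$. For small $\delta$, Lemma 2.1 gives (2.1) with $S_{\rm cl}(F+E)\cap\mathbb B(x_0,r)$ in place of $S(F+E)$. All points of this set are regular for $F+E$, so faithfulness gives (2.1).

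For small $E_1,E_2$ and $x\in S(F+E_1)\cap\mathbb B(x_0,\delta)$, it follows that

$${\rm d}(x,S(F+E_2))\le\kappa\|E_1(x)-E_2(x)\|\le\kappa(1+\delta+\delta^2)\|E_1-E_2\|_R.$$

Let $\delta\downarrow0$ and $\kappa\downarrow\|T_{x_0}^{-1}\|$. ∎

The following consequence of known results shows where examples cannot be found. Its first case is the translation argument of [9].

**Proposition 2.4.** *If (1.3) holds, or if $K$ is a $G_\delta$ set, then $K$ is faithful to every system.*

*Proof.* Let $x_0\in S_{\rm cl}(F)$ be regular. If $c\in\operatorname{srec}K$, apply Lemma 2.1 to $F-tc$ and let $t\downarrow0$.

Now let $K$ be a $G_\delta$ set. By Fremlin and Talagrand [4], a convex $G_\delta$ subset of a Banach space contains the sum of every convergent convex series of its points. Fix a small $\delta>0$ and put $z_0=F(x_0)$. Given $x_{k-1}$ and $z_{k-1}\in C$, choose $c_k\in K$ with $\|c_k-z_{k-1}\|\le\delta4^{-k}$. Lemma 2.1 gives $x_k$ with

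$$\|x_k-x_{k-1}\|\le\kappa\delta4^{-k},\qquad z_k:=F(x_k)-(c_1+\dots+c_k)\in C.$$

Then $z_k=F(x_k)-F(x_{k-1})+z_{k-1}-c_k=O(4^{-k})$. The limit $x^*$ of $(x_k)$ is within $\kappa\delta$ of $x_0$, and $F(x^*)=\sum_k2^{-k}(2^kc_k)\in K$. ∎

*Remark 2.1.* Suppose that $E$ defeats $K$. The solution map of $Ax\in K$ is then not lower semicontinuous at $(0,0)$, even along the ray $\{\varepsilon E\}$. For small $\varepsilon$, Lemma 2.1 gives a regular point of $S_{\rm cl}(A+\varepsilon E)$. Hence $K$ is not faithful to $A+\varepsilon E$, and $\operatorname{srec}K=\emptyset$.

If in addition $X$ is reflexive and $E$ is $C^2$ with $E''$ bounded on the unit ball, then for small $\varepsilon$ the infeasible system $A+\varepsilon E$ satisfies every hypothesis of Proposition 2.3(i) except faithfulness, with $x_0=0$, $\Lambda=1$, and $\gamma,\xi=O(\varepsilon)$.

## 3. Explicit cones with sharp thresholds.

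Fix $1<p<\infty$. In this section

$$X:=\ell_p(\mathbb N\times\mathbb N),\qquad Y:=\ell_p(\mathbb N\times(\mathbb N\cup\{0\})),\qquad C:=\{y\in Y:y\ge0\}.$$

Both spaces are isometric to $\ell_p$. We view $y\in Y$ as a matrix with an extra column numbered $0$, and denote the unit vectors by $e_{n,i}$. Define the seminorms

$$|y|_n:=\Big(\sum_{i\ge1}|y_{n,i}|^p\Big)^{1/p},\qquad \tau_n(y):=\sup_{j\ge n}|y|_j,$$

and the set

$$K_p:=\{y\in C:\ \text{there is }c>0\text{ with }y_{n,0}\le c\,\tau_n(y)^{2p}\text{ for all }n\}. \tag{3.1}$$

For $y,y'\in C$ we have $\tau_n(y+y')\ge\max\{\tau_n(y),\tau_n(y')\}$, so $K_p$ is a cone, and it contains $0$. It is an $F_\sigma$ set because $c$ may be restricted to integers. It contains $y+\delta\sum_n2^{-n}e_{n,1}$ for every finitely supported $y\in C$ and every $\delta>0$, so its closure is $C$.

Let $\mathcal F_p$ be the following class of systems on $X$: the polynomials of degree less than $p$ if $p$ is an integer, and $\bigcup_{s>p}C^s$ otherwise.

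We use two known facts. First, every scalar polynomial on $\ell_p$ of degree less than $p$ is weakly sequentially continuous (Pełczyński [11]; see also [1]). Second, if $w_m\rightharpoonup0$ in $\ell_p$, then

$$\begin{aligned}\limsup_m\|w+w_m\|^p&=\|w\|^p+\limsup_m\|w_m\|^p,\\ \limsup_m\|w+w_m\|_\infty&\le\max\{\|w\|_\infty,\limsup_m\|w_m\|\}.\end{aligned} \tag{3.2}$$

Both relations follow by approximating $w$ with finitely supported vectors.

**Lemma 3.1.** *Let $F\in\mathcal F_p$ and $\bar x\in\Omega$. There are an open ball $B$ about $\bar x$ and a positive function $\omega$ with $\omega(\eta)\to0$ as $\eta\downarrow0$ such that, whenever $x,x+v_m\in B$ and $\|v_m\|\le\eta$,*

(i) $\|F(x+v_m)-F(x)-F'(x)v_m\|\le\eta\,\omega(\eta)$;

(ii) *if $v_m\rightharpoonup0$ and $F(x+v_m)-F(x)\rightharpoonup z$, then $\|z\|\le\eta^p\omega(\eta)$.*

*Proof.* Part (i) holds because $F'$ is Hölder near $\bar x$. If $p$ is an integer, Pełczyński's theorem gives $z=0$ in (ii).

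Otherwise we may assume that $F\in C^s$ with $p<s<\lfloor p\rfloor+1$. Uniformly on a small ball, $F(x+v)-F(x)$ is the sum of a polynomial in $v$ of degree at most $\lfloor p\rfloor$, without constant term, and a remainder of norm at most $c\|v\|^s$. The polynomial tends weakly to $0$ along $(v_m)$. Hence $\|z\|\le c\eta^s$. ∎

The next lemma is the main step. Up to an arbitrarily small error, it adds a prescribed amount of mass to one row of $F(x)$ while changing every individual entry arbitrarily little.

**Lemma 3.2.** *Let $F$ and $B$ be as in Lemma 3.1. Suppose that $F'$ is $\kappa$-regular and of norm at most $L$ at every point of $B$. Let $t>0$, $\overline{\mathbb B}(x,3\kappa t)\subseteq B$, $j\in\mathbb N$, and $\varepsilon>0$. Then there are $x'\in\overline{\mathbb B}(x,3\kappa t)$ and $g\in C$ with*

$$|g|_j\ge t,\qquad \|g\|_\infty\le\varepsilon,\qquad \|F(x')-F(x)-g\|\le\varepsilon.$$

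*Proof.* Let $A$ be the derivative of $F$ at any point of $B$. We first find weakly null sequences $u_m\in X$ and $g_m\in C$ with

$$\|u_m\|\le2\kappa,\qquad |g_m|_j\ge1,\qquad \|Au_m-g_m\|\to0. \tag{3.3}$$

Choose $v_m$ with $Av_m\ge e_{j,m}$ and $\|v_m\|\le\kappa$. Along a subsequence, $v_m\rightharpoonup v$. Put $u_m=v_m-v$. The vectors $Au_m-e_{j,m}$ tend to $0$ coordinatewise and are bounded below by $-Av$. By dominated convergence, their negative parts tend to $0$ in norm. Thus $g_m:=e_{j,m}+(Au_m-e_{j,m})^+$ satisfies (3.3) and is weakly null.

Fix $N\in\mathbb N$, and put $h=tN^{-1/p}$ and $\eta=2\kappa h$. We construct points $x_l$, $0\le l\le N$, and decompositions

$$F(x_l)-F(x)=G_l+R_l+D_l,\qquad G_l\in C,$$

such that

$$\begin{gathered}\|x_l-x\|^p\le l(3\kappa h)^p,\qquad |G_l|_j^p\ge lh^p,\qquad \|G_l\|_\infty<3\kappa Lh,\\ \|R_l\|^p\le l\,(3\eta\,\omega(\eta))^p,\qquad \|D_l\|\le l\,\eta^p\omega(\eta).\end{gathered} \tag{3.4}$$

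Start with $x_0=x$ and $G_0=R_0=D_0=0$. Given the objects at step $l<N$, take the sequences (3.3) for $A=F'(x_l)$. By (3.2), for large $m$,

$$\|x_l+hu_m-x\|^p\le(l+1)(3\kappa h)^p\le(3\kappa t)^p,$$

so $x_l+hu_m\in B$. The remainders $r_m:=F(x_l+hu_m)-F(x_l)-hAu_m$ have norm at most $\eta\,\omega(\eta)$. Pass to a subsequence with $r_m\rightharpoonup z$. Then $\|z\|\le\eta\,\omega(\eta)$, and Lemma 3.1(ii) also gives $\|z\|\le\eta^p\omega(\eta)$. For a large $m$ put

$$\begin{aligned}x_{l+1}&=x_l+hu_m,& G_{l+1}&=G_l+hg_m,\\ R_{l+1}&=R_l+(r_m-z)+h(Au_m-g_m),& D_{l+1}&=D_l+z.\end{aligned}$$

The increments of $R_l$ and $G_l$ are weakly null in $m$. The upper limits of their norms are at most $2\eta\,\omega(\eta)$ and $2\kappa Lh$, respectively. So (3.2) gives the bounds on $\|R_{l+1}\|$ and $\|G_{l+1}\|_\infty$. Since $G_l,g_m\ge0$, we also have $|G_{l+1}|_j^p\ge|G_l|_j^p+h^p$. This proves (3.4).

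At step $N$ we have $\|x_N-x\|\le3\kappa t$, $|G_N|_j\ge t$, and

$$\|G_N\|_\infty<3\kappa Lh,\qquad \|R_N+D_N\|\le\big(6\kappa t+(2\kappa t)^p\big)\omega(\eta).$$

Both right-hand sides tend to $0$ as $N\to\infty$. Take $x'=x_N$ and $g=G_N$ with $N$ large. ∎

**Theorem 3.3.** *Let $1<p<\infty$. The cone $K_p$ is faithful to $\mathcal F_p$. It is defeated by a map $E:X\to Y$ that is a polynomial of degree $p$ if $p$ is an integer, and is of class $C^p$ otherwise. Consequently:*

(i) *for integer $p$ and $d\ge1$, $K_p$ is faithful to all polynomial systems on $X$ of degree at most $d$ if and only if $d<p$;*

(ii) *for noninteger $p$ and $s\ge1$, $K_p$ is faithful to all $C^s$ systems on $X$ if and only if $s>p$.*

*Proof.* Let $F\in\mathcal F_p$ and let $x_0\in S_{\rm cl}(F)$ be regular. Choose $B=\mathbb B(x_0,r)$, $\kappa$, and $L$ so that Lemmas 2.1 and 3.2 apply. Fix $t\in(0,1]$ with $4\kappa t<r$, and put $t_k=2^{-k}t$ and $\varepsilon_k=t_{k+1}^{2p}$ for $k\ge1$. Then

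$$\sum_{l\ge k}\varepsilon_l\le2\varepsilon_k\le t_k/4.$$

We construct $x_k\in S_{\rm cl}(F)$ with $\|x_k-x_{k-1}\|\le4\kappa t_k$. These bounds ensure that $\overline{\mathbb B}(x_{k-1},4\kappa t_k)\subseteq B$ at each stage. Put $j_0=0$. Given $x_{k-1}$, choose $j_k>j_{k-1}$ such that all entries of $F(x_{k-1})$ in rows $n\ge j_k$ are at most $\varepsilon_k$.

Apply Lemma 3.2 at $x_{k-1}$ with $t_k$, $j_k$, and $\varepsilon=\varepsilon_k/(1+\kappa L)$, obtaining $x'$ and $g_k$. Since $F(x_{k-1})+g_k\in C$, Lemma 2.1 gives $x_k\in S_{\rm cl}(F)$ with $\|x_k-x'\|\le\kappa\varepsilon\le\kappa t_k$. Thus

$$F(x_k)=F(x_{k-1})+g_k+z_k,$$

where

$$g_k\in C,\qquad |g_k|_{j_k}\ge t_k,\qquad \|g_k\|_\infty\le\varepsilon_k,\qquad \|z_k\|\le\varepsilon_k.$$

Let $x^*=\lim x_k$ and $y=F(x^*)\in C$. Then $\|x^*-x_0\|\le4\kappa t$, and for every $k$,

$$y=F(x_{k-1})+\sum_{l\ge k}g_l+\sum_{l\ge k}z_l.$$

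The vectors $F(x_{k-1})$ and $g_l$ are nonnegative, so $|y|_{j_k}\ge t_k-2\varepsilon_k\ge t_k/2$. For $j_k\le n<j_{k+1}$, the same decomposition gives

$$y_{n,0}\le5\varepsilon_k=5t_{k+1}^{2p}\le5\,(2|y|_{j_{k+1}})^{2p}\le5\cdot4^p\,\tau_n(y)^{2p}.$$

For the finitely many $n<j_1$ we have $\tau_n(y)>0$. Hence $y\in K_p$. Since $t$ is arbitrarily small, $K_p$ is faithful to $F$.

We now construct $E$. Define $A:X\to Y$ by

$$(Ax)_{n,0}=x_{n,1},\qquad (Ax)_{n,i}=x_{n,i}\quad(i\ge1). \tag{3.5}$$

Given $y$, take $u_{n,1}=\max\{|y_{n,0}|,|y_{n,1}|\}$ and $u_{n,i}=y_{n,i}$ for $i\ge2$. Then $Au\ge y$ and $\|u\|\le\|y\|$, so $A$ is $1$-regular. Let $\varphi(t)=t^p$ if $p$ is an integer, and $\varphi(t)=|t|^p$ otherwise. Put

$$\bar y:=\sum_n2^{-n}e_{n,0},\qquad P(x):=\sum_n\Big(\sum_i\varphi(x_{n,i})\Big)e_{n,0},\qquad E:=\bar y+P. \tag{3.6}$$

The map $P$ is the composition of $x\mapsto(\varphi(x_{n,i}))$, from $\ell_p$ into $\ell_1$, with a bounded linear map. For integer $p$ it is a polynomial of degree $p$. Otherwise put $k=\lfloor p\rfloor$. Termwise differentiation up to order $k$ is justified by Hölder's inequality, as for the $p$th power of the norm [1]. Since $\varphi^{(k)}$ is $(p-k)$-Hölder on $\mathbb R$, the same inequality gives

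$$\sum_{n,i}\big|\varphi^{(k)}(x_{n,i})-\varphi^{(k)}(x'_{n,i})\big|\,|u^1_{n,i}\cdots u^k_{n,i}|\le c\,\|x-x'\|^{p-k}\|u^1\|\cdots\|u^k\|.$$

So $P\in C^p$.

We claim that

$$Ax+\varepsilon P(x)+\delta\bar y\notin K_p\quad\text{for all }x\in X\text{ and }\varepsilon,\delta>0. \tag{3.7}$$

Suppose that this vector $y$ lies in $K_p$, with constant $c$. Then $x\ge0$, and

$$\varepsilon|y|_n^p+\delta2^{-n}\le y_{n,0}\le c\,\tau_n(y)^{2p}\quad\text{for all }n.$$

In particular $\tau_n(y)>0$. Taking suprema over the rows from $n$ onward gives $\varepsilon\tau_n(y)^p\le c\,\tau_n(y)^{2p}$. Hence $\tau_n(y)^p\ge\varepsilon/c$ for all $n$, which contradicts $\tau_n(y)\to0$.

Thus $E$ defeats $K_p$. Assertions (i) and (ii) now follow from Remark 2.1. ∎

*Remark 3.1.* For $1<p<2$, the cone $K_p$ is faithful to every $C^2$ system on $\ell_p$. Both conclusions of Proposition 2.3 therefore hold there for all $C^2$ data, although (1.3) fails. For $p\ge2$, the derivative $E''$ is bounded on the unit ball and $E(0)\in C$. The infeasible systems $A+\varepsilon E$ then satisfy the weak $\gamma$-condition with $\gamma=O(\varepsilon)$ and $\xi=0$.

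## 4. Thresholds in Hilbert space.

From now on $X$ is an arbitrary Banach space, $H:=\ell_2$, $Y:=H\times H$ with the Hilbert norm, and $C$ is the positive cone of $Y$. Regularity and $S_{\rm cl}$ refer to this $C$. For $y=(y',y'')$ put $a(y)=y'$ and $b(y)=y''-y'$.

The operator $A:H\to Y$, $Az=(z,z)$, is $1$-regular: given $y$, take $z=\max\{|y'|,|y''|\}$. For a map $\Phi:H\to H$ put

$$M(\Phi):=\{y\in Y:\ a(y)=\lambda z,\ b(y)=\mu\Phi(z)\text{ for some }z\in H\text{ and }\lambda,\mu\ne0\}.$$

This set is invariant under nonzero scalars and contains $Az+\varepsilon(0,\Phi(z))$ for all $z$ and all $\varepsilon>0$. We shall construct linear subspaces that avoid such sets but contain enough values of every system in a given class.

### 4.1. Test sets.

A *coordinate polynomial* is a real polynomial in finitely many coordinates of $Y$. For a system $F$, let $\mathcal A(F)$ be the algebra of all functions $\pi\circ F$ on $\Omega$, with $\pi$ a coordinate polynomial. We call $F$ *quasi-analytic* if it is $C^\infty$ and no nonzero member of $\mathcal A(F)$ vanishes to infinite order at a point. Real-analytic systems, in particular polynomial ones, are quasi-analytic.

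A *weight* is a positive log-convex sequence $w=(w_k)_{k\ge0}$ with $w_0=1$. The Denjoy–Carleman class $C\{w\}$ consists of the $C^\infty$ maps that locally satisfy $\|F^{(k)}\|\le c\rho^kw_k$ for all $k$, with some $c,\rho>0$. Its scalar members form an algebra, since $w_jw_{k-j}\le w_k$. By the Denjoy–Carleman theorem [6, section 1.3], the condition

$$\sum_{k\ge1}w_{k-1}/w_k=\infty \tag{4.1}$$

holds if and only if no nonzero $C\{w\}$ function on a compact interval vanishes to infinite order at a point. Restricting to segments, we see that under (4.1) every $C\{w\}$ system is quasi-analytic.

**Lemma 4.1.** *Let $F$ be quasi-analytic, let $\bar x\in S_{\rm cl}(F)$ be regular, and let $U$ be a neighborhood of $\bar x$. Then $a\circ F'(\bar x)$ has infinite rank. Moreover, there is a Cantor set $Q\subseteq S_{\rm cl}(F)\cap U$ such that*

$$\text{every nonzero }f\in\mathcal A(F)\text{ has only finitely many zeros in }Q. \tag{4.2}$$

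*Proof.* Take a bounded sequence $(u_n)$ with $F'(\bar x)u_n\ge(e_n,0)$. The $n$th coordinate of $a(F'(\bar x)u_n)$ is at least $1$, so this bounded sequence is not relatively compact in $H$. This proves the first assertion.

We may assume that $U$ is an open ball of regular points. The set $\Sigma:=S_{\rm cl}(F)\cap U$ is completely metrizable. If $x\in\Sigma$ and $F'(x)u\in C$, then ${\rm d}(F(x+tu),C)=o(t)$ as $t\downarrow0$. By Lemma 2.1, $\Sigma$ contains points $x+tu+o(t)$. These directions $u$ span $X$: given $v$, choose $u$ with $F'(x)u\ge|F'(x)v|$ and write $v=(u+v)-u$.

It follows that $\Sigma$ has no isolated points. It also follows that a smooth function vanishing on a relatively open set $O\subseteq\Sigma$ has zero derivative on $O$. Applying this repeatedly to its directional derivatives, we find that it vanishes to infinite order on $O$. Hence every nonzero $f\in\mathcal A(F)$ has a nowhere dense zero set in $\Sigma$.

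Write $\mathcal A(F)$ as the union of finite-dimensional spaces $W_n$, $n\in\mathbb N$. For a basis $f_1,\dots,f_k$ of $W_n$, put

$$D_n:=\{(x_1,\dots,x_k)\in\Sigma^k:\det(f_i(x_j))=0\}.$$

This closed set is nowhere dense. Indeed, once the leading minor of order $j-1$ is nonzero, the leading minor of order $j$ is a nonzero member of $W_n$ as a function of $x_j$. So the points can be chosen successively in any prescribed nonempty open sets.

We now use Mycielski's construction [10]. In a complete metric on $\Sigma$, choose a binary scheme of nonempty open sets with nested closures and diameters tending to $0$, the closures at each level being disjoint. Shrink the finitely many sets of level $l$ so that, for $n\le l$, no tuple of points taken from distinct sets lies in $D_n$. In the resulting Cantor set $Q$, no tuple of distinct points lies in any $D_n$. A nonzero member of $W_n$ therefore has fewer than $\dim W_n$ zeros in $Q$. ∎

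We call $F(Q)$, for any $Q$ as in the lemma, a *test set* of $F$. Since $F$ is nonconstant, (4.2) shows that $F$ is finite-to-one on $Q$. So a test set is a compact subset of $C$ of cardinality $\mathfrak c=2^{\aleph_0}$.

For $d\in\mathbb N\cup\{\infty\}$ define

$$\Phi_d(z):=\big(z^{\otimes k}/k!\big)_k,$$

where $k$ runs over the integers with $0\le k\le d+1$. We identify the Hilbert sum of the spaces $\ell_2(\mathbb N^k)$ with $H$ by enumerating its coordinates. Then $\Phi_d:H\to H$ is a polynomial of degree $d+1$ if $d<\infty$, and is entire if $d=\infty$. Its coordinate for $k=0$ equals $1$, so $0\notin M(\Phi_d)$.

**Lemma 4.2.** *Let $F$ be a polynomial of degree $q\le d$ and let $V\subseteq Y$ be a finite-dimensional subspace. Then every test set of $F$ meets $M(\Phi_d)+V$ in a finite set.*

*Proof.* Let $\bar x$ and $Q$ be as in Lemma 4.1, and put $m=\dim V$. Suppose that $Q':=\{x\in Q:F(x)\in M(\Phi_d)+V\}$ is infinite. Choose $n$ so large that

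$$\binom{n+q}{q+1}-m>\binom{n+1+q}{q}. \tag{4.3}$$

Since $a\circ F'(\bar x)$ has infinite rank, some $n+m$ of its coordinates are linearly independent. Combining them, we obtain a linear map $\ell:H\to\mathbb R^n$, depending on finitely many coordinates and vanishing on $a(V)$, such that $h:=\ell\circ a\circ F$ has a surjective derivative at $\bar x$. Choose an $n$-dimensional affine subspace $Z_0\ni\bar x$ on which $h$ is a local diffeomorphism at $\bar x$. Then $\pi\circ h$ does not vanish identically on $Z_0$ for any nonzero polynomial $\pi$ on $\mathbb R^n$.

If $\pi$ is homogeneous of degree $q+1$, then $\pi\circ\ell$ is a finite linear combination of coordinates of $\Phi_d$. So there are finitely supported linear forms $\beta_\pi$ on $H$, depending linearly on $\pi$, with $\beta_\pi\circ\Phi_d=\pi\circ\ell$. Let $\Pi$ be the space of those $\pi$ for which $\beta_\pi$ vanishes on $b(V)$. Its dimension is at least the left-hand side of (4.3). Put $g_\pi:=\beta_\pi\circ b\circ F$, a polynomial of degree at most $q$.

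Let $x\in Q'$, with parameters $z,\lambda,\mu$ as in the definition of $M(\Phi_d)$. Then $h(x)=\lambda\ell(z)$, and

$$g_\pi(x)=\mu\,\pi(\ell(z))=\mu\lambda^{-q-1}\pi(h(x))\quad\text{for all }\pi\in\Pi. \tag{4.4}$$

Hence, for $\pi,\sigma\in\Pi$, the identity

$$g_\pi\cdot(\sigma\circ h)=g_\sigma\cdot(\pi\circ h) \tag{4.5}$$

holds on $Q'$. By (4.2) it holds on $\Omega$, and so on $X$.

Fix a nonzero $\sigma\in\Pi$. By (4.2), there is $x_1\in Q'$ with $\sigma(h(x_1))\ne0$, and then $g_\sigma(x_1)\ne0$ by (4.4). Let $Z$ be the affine hull of $Z_0\cup\{x_1\}$. The polynomials of degree at most $q$ on $Z$ form a space whose dimension is at most the right-hand side of (4.3). So $g_\pi$ vanishes on $Z$ for some nonzero $\pi\in\Pi$. By (4.5), the product $g_\sigma\cdot(\pi\circ h)$ vanishes on $Z$. Both factors are nonzero polynomials on $Z$, which is a contradiction. ∎

Say that $\Phi:H\to H$ *has bumps* if, for every $i\in\mathbb N$, every $s\in\mathbb R$, and every neighborhood $I$ of $s$, some coordinate of $\Phi$ has the form $z\mapsto\phi(z_i)$ with $\phi(s)\ne0$ and $\phi=0$ outside $I$.

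**Lemma 4.3.** *Let $F$ be quasi-analytic, let $\Phi$ have bumps, and let $V\subseteq Y$ be a finite-dimensional subspace. Then every test set of $F$ meets $M(\Phi)+V$ in a finite set.*

*Proof.* Put $m=\dim V$, and suppose that $Q':=\{x\in Q:F(x)\in M(\Phi)+V\}$ is infinite. For each $x\in Q'$ fix corresponding parameters $z(x),\lambda(x),\mu(x)$.

By Lemma 4.1, there is a set $J$ of $m+2$ indices such that the coordinates $a_i\circ F$, $i\in J$, are linearly independent. If $z(x)|_J=\zeta$, then $a(F(x))|_J$ lies in the proper subspace $\mathbb R\zeta+a(V)|_J$ of $\mathbb R^J$. By (4.2), for each $\zeta$ this happens for only finitely many $x\in Q'$. Hence $z(x)_i$ takes infinitely many values for some $i\in J$. Choose $x_1,x_2,\ldots\in Q'$ such that $s_l:=z(x_l)_i$ is strictly monotone.

For $k=1,\dots,m+1$, choose a coordinate $\Phi_{\nu_k}(z)=\phi_k(z_i)$ with $\phi_k(s_k)\ne0$ and $\phi_k(s_l)=0$ for all $l\ne k$. Some nontrivial combination $\beta=\sum_kc_kb_{\nu_k}$ of the corresponding coordinates of $b$ vanishes on $V$. Then

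$$\beta(F(x_l))=\mu(x_l)\sum_{k=1}^{m+1}c_k\phi_k(s_l).$$

This is zero for all $l>m+1$ and nonzero for some $l\le m+1$, contrary to (4.2). ∎

**Lemma 4.4.** *If a weight $w$ fails (4.1), there is a $C^\infty$ map $\Psi:H\to H$ that has bumps and satisfies $\sup_H\|\Psi^{(k)}\|\le w_k$ for all $k\ge0$.*

*Proof.* Choose a summable positive sequence $(\alpha_k)_{k\ge0}$ with $\alpha_0=1$ and $\alpha_kw_k/w_{k-1}\to\infty$. Let $\psi$ be the infinite convolution of the uniform probability densities on $[-\alpha_k,\alpha_k]$. It is a nonzero, compactly supported $C^\infty$ function with $|\psi^{(k)}|\le(\alpha_1\cdots\alpha_k)^{-1}$; see [6, section 1.3]. Hence

$$\sup_k\rho^k\|\psi^{(k)}\|_\infty/w_k<\infty\quad\text{for every }\rho>0.$$

Enumerate the triples $(i,\rho,c)\in\mathbb N\times\mathbb N\times\mathbb Q$ by $\nu\in\mathbb N$. Put $\Psi_\nu(z)=\varepsilon_\nu\psi(\rho z_i-c)$, where $\varepsilon_\nu>0$ is so small that $\|\Psi_\nu^{(k)}\|\le2^{-\nu}w_k$ for all $k$. The series $\Psi=\sum_\nu\Psi_\nu e_\nu$ and each of its differentiated series converge uniformly, with the stated bounds. To obtain a bump at $s$, take $\rho$ large and then $c$ with $\psi(\rho s-c)\ne0$. ∎

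### 4.2. Construction of the cones.

**Theorem 4.5.** *In each of the following cases there is a linear subspace $L\subseteq Y$ such that the cone $K=C\cap L$ is dense in $C$ and has the stated properties.*

(i) *Given $d\in\mathbb N\cup\{\infty\}$, $K$ is faithful to every polynomial system of degree at most $d$ on every Banach space. It is defeated by the map $(0,\Phi_d):H\to Y$, which is a polynomial of degree $d+1$ if $d<\infty$ and is analytic if $d=\infty$.*

(ii) *$K$ is faithful to every quasi-analytic system on every Banach space. For every weight $w$ that fails (4.1), it is defeated by a map $E:H\to Y$ with $\sup_H\|E^{(k)}\|\le w_k$ for all $k\ge0$. Thus $K$ is faithful to $C\{w\}$ if and only if (4.1) holds.*

*Proof.* We begin with (ii). The space $Y$ has $\mathfrak c$ compact subsets, so the test sets of all quasi-analytic systems can be listed as $(P_\alpha)_{\alpha<\mathfrak c}$. List the weights that fail (4.1) as $(w^\alpha)_{\alpha<\mathfrak c}$. We choose recursively points $y_\alpha\in P_\alpha$ and maps $\Phi^\alpha$ that have bumps and satisfy $\|(\Phi^\alpha)^{(k)}\|\le w_k^\alpha$, in such a way that

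$$\operatorname{span}\{y_\beta:\beta\le\alpha\}\cap\bigcup_{\beta\le\alpha}M(\Phi^\beta)=\emptyset. \tag{4.6}$$

At stage $\alpha$, put $L_\alpha:=\operatorname{span}\{y_\beta:\beta<\alpha\}$. By the earlier instances of (4.6), $L_\alpha$ misses $M(\Phi^\beta)$ for all $\beta<\alpha$.

Split $H=H\oplus H$ into odd and even coordinates, and let $b^{\rm odd}$ be the first component of $b$. The space $b^{\rm odd}(L_\alpha)$ has Hamel dimension less than $\mathfrak c$, so it omits some unit vector $\zeta\in H$. Take $\Psi$ from Lemma 4.4 for $w^\alpha$, and put

$$\Phi^\alpha(z):=\tfrac12(\zeta,\Psi(z)).$$

This map has bumps and satisfies the required bounds. On $M(\Phi^\alpha)$, the values of $b^{\rm odd}$ are nonzero multiples of $\zeta$. So $L_\alpha$ misses $M(\Phi^\alpha)$ as well.

The space $L_\alpha$ is a union of at most $\max\{|\alpha|,\aleph_0\}$ finite-dimensional subspaces. By Lemma 4.3, the set

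$$P_\alpha\cap\bigcup_{\beta\le\alpha}\big(M(\Phi^\beta)+L_\alpha\big)$$

has cardinality at most $\max\{|\alpha|,\aleph_0\}<\mathfrak c$. Choose $y_\alpha\in P_\alpha$ outside it. Since each $M(\Phi^\beta)$ is invariant under nonzero scalars, (4.6) follows.

Let $L$ be the span of all the $y_\alpha$, and put $K=C\cap L$. Then $K$ meets every test set. By Lemma 4.1, every neighborhood of a regular point of $S_{\rm cl}(F)$ meets $F^{-1}(K)$, for every quasi-analytic $F$. Taking $F$ to be the identity of $Y$ shows that $\overline K=C$. Hence $K$ is faithful to all quasi-analytic systems. Since $K$ misses $M(\Phi^\alpha)$, the map $(0,\Phi^\alpha)$ defeats $K$. The last assertion of (ii) follows from Remark 2.1.

For (i), list only the test sets of polynomial systems of degree at most $d$, and take $\Phi^\alpha=\Phi_d$ at every stage. The recursion starts because $0\notin M(\Phi_d)$. It continues with Lemma 4.2 in place of Lemma 4.3. ∎

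Let $\mathcal P_d$ denote the polynomials of degree at most $d$, $\mathcal P_\infty$ all polynomials, and $C^{\rm an}$ the real-analytic maps. The two theorems together show that no class in the usual scale can serve as a test for a larger one.

**Corollary 4.6.** *Let $\mathcal F\subset\mathcal G$ be two distinct classes in the chain*

$$\mathcal P_1\subset\mathcal P_2\subset\dots\subset\mathcal P_\infty\subset C^{\rm an}\subset C^\infty\subset C^s\subset C^r\qquad(1\le r<s<\infty).$$

*There are $p\in(1,\infty)$ and a dense subcone of the positive cone of $\ell_p$ that is faithful to all systems of class $\mathcal F$ on $\ell_p$ and is defeated by a map of class $\mathcal G$ on $\ell_p$. If $\mathcal F\subseteq C^{\rm an}$, one can take $p=2$.*

*Proof.* If $\mathcal F\subseteq C^{\rm an}$, use Theorem 4.5. Otherwise $\mathcal G=C^r$ and $\mathcal F\subseteq C^s$ for some $s>r$. Use Theorem 3.3 with a noninteger $p\in(r,s)$. ∎

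*Remark 4.1.* We do not know whether the cones of Theorem 4.5 can be chosen Borel. Our positive statements also assume (1.2), whereas [9] allows certain nonsurjective processes $T_{x_0}$. In that setting a condition linking $K$ to the range of $T_{x_0}$ is needed already for $F\equiv0$ and $K=(0,\infty)\subset\mathbb R$.

We close by comparing the simplest explicit cone with the radius theorems of [3, 5].

*Example 4.1.* Take $p=2$ in section 3, with $A$, $P$, and $\bar y$ as in (3.5) and (3.6). Consider the convex process $\Gamma(x):=Ax-K_2$ between separable Hilbert spaces. Let $D$ be any linear operator with $\|D\|<1$. Applying Lemma 2.1 and Theorem 3.3 to the affine systems $A+D-y$, we obtain

$${\rm d}\big(x,(\Gamma+D)^{-1}(y)\big)\le\frac{{\rm d}(y,(\Gamma+D)(x))}{1-\|D\|}\quad\text{for all }x\text{ and }y.$$

On the other hand, $P$ is a homogeneous quadratic map, so its Lipschitz modulus at $0$ is zero. By (3.7), for every $\varepsilon>0$ the range of $\Gamma+\varepsilon P$ omits $-\delta\bar y$ for all $\delta>0$. Thus the radius of metric regularity of $\Gamma$ at $(0,0)$ is at least $1$ for linear perturbations and is $0$ for quadratic ones.

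## REFERENCES

[1] R. Bonic and J. Frampton, *Smooth functions on Banach manifolds*, J. Math. Mech., 15 (1966), pp. 877–898.

[2] J.-P. Dedieu, *Approximate solutions of analytic inequality systems*, SIAM J. Optim., 11 (2000), pp. 411–425.

[3] A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

[4] D. H. Fremlin and M. Talagrand, *On CS-closed sets*, Mathematika, 26 (1979), pp. 30–32.

[5] H. Gfrerer and A. Y. Kruger, *The radius of metric regularity revisited*, arXiv:2210.13790, 2022.

[6] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin, 1990.

[7] J. Kurzweil, *On approximation in real Banach spaces*, Studia Math., 14 (1954), pp. 214–231.

[8] C. Li and K. F. Ng, *Approximate solutions for abstract inequality systems*, SIAM J. Optim., 23 (2013), pp. 1237–1256.

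[9] C. Li and K. F. Ng, *Quantitative analysis for perturbed abstract inequality systems in Banach spaces*, SIAM J. Optim., 28 (2018), pp. 2872–2901.

[10] J. Mycielski, *Independent sets in topological algebras*, Fund. Math., 55 (1964), pp. 139–147.

[11] A. Pełczyński, *A property of multilinear operations*, Studia Math., 16 (1957), pp. 173–182.

[12] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc., 174 (1972), pp. 127–140.

[13] S. M. Robinson, *Stability theory for systems of inequalities. Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[14] J. Wang, M. Ye, S.-M. Guu, and C. Li, *Error bounds for approximate solutions of abstract inequality systems and infinite systems of inequalities on Banach spaces*, Set-Valued Var. Anal., 30 (2022).

[15] X. H. Wang and D. F. Han, *Criterion α and Newton's method*, Chinese J. Numer. Appl. Math., 19 (1997), pp. 96–105.
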